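\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{\textbf{Envelope Estimation with Ignorable Missing Data:\\ A Uniform Efficiency Guarantee and Its Exact Price}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The envelope method is known to reduce the asymptotic variance in multivariate regression with data missing at random. This guarantee is pointwise, and it presumes an exact envelope structure of known dimension. We construct a shrinkage estimator that does not use the dimension and whose asymptotic mean squared error is at most that of the standard estimator, uniformly over parameters and missingness mechanisms, whether or not an envelope structure is present. When one is present, the estimator loses at most a fraction $6(2/e)^{m/2}/m$ of the oracle envelope gain, where $m$ is the effective rank of that gain. Some loss is unavoidable. For every quadratic loss and every bound on the worst-case excess risk, we determine the smallest possible loss exactly, and we show that the shrinkage estimator attains its exponential rate.
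\end{abstract}

\section{Introduction}

The response envelope of \citet{cook2010} improves on least squares by discarding linear combinations of the responses that carry no information about the regression. \citet{ma2021} extended it to predictors and responses that are missing at random (MAR). Their main result, Proposition 1, states that the EM envelope estimator is asymptotically normal with a covariance $V_{env}$ no larger than the covariance of the standard EM estimator. It concerns one fixed parameter, which must satisfy the envelope model exactly. It also takes the envelope dimension $u$ as given and the likelihood as unimodal.

In practice $u$ is estimated. Consistent selection was established by \citet{zhang2018}, and weighted estimators that avoid selection were proposed by \citet{eck2017} and \citet{eck2020}. These results are again pointwise. Consistent model selection is known to inflate the worst-case risk without bound \citep{leeb2008}, so they leave open whether the envelope gain can be had safely.

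Stein shrinkage is the natural remedy. \citet{hansen2016} showed that shrinking towards one prespecified smooth restriction lowers the local asymptotic risk, and \citet{cheng2019} proved uniform dominance for an average of two GMM estimators. Neither result covers envelope models, which form a nested family of singular algebraic sets. The related problem of minimizing the risk at a point under a bound on the maximum risk goes back to \citet{hodges1952}. It was studied for normal means by \citet{bickel1983,bickel1984} and by \citet{berger1982}, who found positive-part rules to be nearly optimal. \citet{armstrong2024} give a recent treatment for a scalar target.

In this paper we replace the pointwise guarantee by a uniform one and determine its cost. First, we give an explicit estimator whose risk exceeds that of the standard estimator by at most a chosen tolerance $\tau\ge0$, uniformly, including at and near the singular points. The choice $\tau=\infty$ recovers the limit law of \citet{ma2021} with $u$ unknown. Second, we identify the smallest risk that any estimator with this guarantee can have under an envelope model, and we show that a single estimator attains it for all $u$. Third, we prove that the gap between this risk and the oracle envelope risk is exponentially small, and we find the exponent for every quadratic loss. The shrinkage factor and the constrained normal-mean problem are classical. To our knowledge, the uniform theory for envelopes, its exact optimality and the matching exponent are new.

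Section \ref{sec:pre} describes the envelope models. Section \ref{sec:lik} treats the standard estimator. Section \ref{sec:env} presents our estimator and the main results, and Section \ref{sec:dis} discusses their scope. All proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

Consider $n$ independent copies of
\[
Y=\beta X+\varepsilon,\qquad \E(\varepsilon\mid X)=0,\qquad \mathrm{Var}(\varepsilon)=\Sigma>0,
\]
where $Y\in\R^r$ and $X\in\R^p$. Write $D=(X^T,Y^T)^T$ and let $R$ be the set of observed coordinates of $D$. We observe $(R,D_R)$, whose law is denoted by $F$.

\begin{assumption}[MAR]\label{as:mar}
For each set $S$, $\Pr(R=S\mid D)=\pi_S(D_S)$ for an unknown function $\pi_S$.
\end{assumption}

Let $\theta=(\beta,\Sigma,\rho)$, where $\rho$ parameterizes the predictors. We identify the space of such triples, with $\Sigma$ symmetric but not necessarily positive, with $\R^d$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

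For an orthogonal projection $P$ on $\R^r$, put $Q=I-P$ and
\[
M(P)=\{\theta:Q\beta=0,\ Q\Sigma P=0\},\qquad M_u=\bigcup_{\mathrm{rank}\,P=u}M(P).
\]
The sets $M_0\subset\dots\subset M_r=\R^d$ are closed, and we put $M_{-1}=\emptyset$. The parameters with envelope dimension $u$ form the stratum $\cS_u=M_u\setminus M_{u-1}$. Every $\theta$ lies in exactly one stratum, and $u=r$ means that there is no envelope structure. For $\theta\in\cS_u$ define the \emph{separation}
\[
s(\theta)=\dist(\theta,M_{u-1})\in(0,\infty].
\]

For $\theta\in\cS_u$ there is an orthogonal matrix $(\Gamma,\Gamma_0)$ such that $\beta=\Gamma\eta$ and $\Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T$, where $\Gamma$ has $u$ columns. Define
\begin{multline*}
T_\theta=\{(t_\beta,t_\Sigma,t_\rho):\ \Gamma_0^Tt_\beta=A\eta,\\
\Gamma_0^Tt_\Sigma\Gamma=A\Omega-\Omega_0A\ \text{ for some }A\in\R^{(r-u)\times u}\}.
\end{multline*}
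Lemma \ref{lem:geo} shows that $\cS_u$ is a smooth manifold of codimension $p(r-u)$ with tangent space $T_\theta$. For $V>0$ and any matrix $G$ whose columns span $T_\theta$, put
\[
V_{env}(\theta,V)=G(G^TV^{-1}G)^\dagger G^T\le V .
\]
When $V$ is the covariance of the standard estimator, this is the matrix in Proposition 1 of \citet{ma2021}; see also \citet{shapiro1986}.

Fix a matrix $L\in\R^{q\times d}$. The risk of an estimator $t_n$ of $L\theta$ is
\[
\cR_n(t_n,F)=n\,\E_F|t_n-L\theta_F|^2 .
\]
Every quadratic loss has this form. In particular, $L\theta=\mathrm{vec}(\beta)$ gives the mean squared error of the regression coefficients. The \emph{gain matrix} is
\[
C(\theta,V)=L\{V-V_{env}(\theta,V)\}L^T .
\]
Its trace is the reduction in risk obtained by an oracle who knows $u$.

\section{The Observed Data Likelihood}\label{sec:lik}

Our construction starts from a standard estimator $\hat\theta$, which ignores the envelope, and an estimator $\hat V$ of its asymptotic covariance $V_F$. Let $\cF$ be a class of laws and let $a_n\to\infty$.

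\begin{condition}\label{con:std}
For some $k_0$, the eigenvalues of $\hat V$ and of all $V_F$, $F\in\cF$, lie in $[1/k_0,k_0]$. Along every sequence $F_n\in\cF$, the vector $\xi_n=\sqrt n(\hat\theta-\theta_{F_n})$ satisfies $V_{F_n}^{-1/2}\xi_n\xrightarrow{d}N(0,I)$, the sequence $|\xi_n|^2$ is uniformly integrable, and $a_n\|\hat V-V_{F_n}\|\xrightarrow{p}0$.
\end{condition}

Under this condition, $\cR_n(L\hat\theta,F)-\tr(LV_FL^T)\to0$ uniformly over $\cF$. We verify the condition for the maximizer of the normal observed data likelihood, which is the target of the standard EM algorithm. Here $\rho=(\mu_x,\Sigma_x)$ consists of the mean and covariance of $X$. Let $\Theta$ be a compact set on which $\Sigma>0$ and $\Sigma_x>0$, and let $\Theta_0$ be a compact subset of its interior.

\begin{lemma}\label{lem:std}
Let $\hat\theta$ maximize the normal observed data likelihood over $\Theta$, and let $V_F$ be its sandwich covariance. Fix $\delta>0$. Let $\cF$ consist of all laws with $\theta_F\in\Theta_0$ under which each pair of variables is jointly observed with probability at least $\delta$, and under which either
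\begin{enumerate}
\item[(a)] $D$ is normal and Assumption \ref{as:mar} holds, or
\item[(b)] $R$ is independent of $D$, $\E|D|^{4+\delta}\le1/\delta$, and $V_F\ge\delta I$.
\end{enumerate}
Let $\hat V$ be the sandwich estimator with eigenvalues truncated to $[1/k_0,k_0]$, for $k_0$ large enough. Then Condition \ref{con:std} holds whenever $a_n\le\log n$. In case (a), $V_F$ is the inverse Fisher information.
\end{lemma}

Case (a) needs no unimodality and no complete records, and the mechanism may be discontinuous or deterministic. In case (b), independence cannot be relaxed to MAR. Normal pseudo-likelihood needs additional structure under MAR \citep{yuan2009}, as the next example illustrates.

\begin{example}\label{ex:bias}
Let $X$ be uniform on $[-\sqrt3,\sqrt3]$, and let $\varepsilon_1$ and $\varepsilon'$ be standard normal, all independent. Put $Y_1=X+\varepsilon_1$ and $Y_2=X+\varepsilon_1^2-1+\varepsilon'$. Suppose that $(X,Y_1)$ is always observed and that $Y_2$ is observed with probability $\frac12+\frac14\mathrm{sign}(X)1\{|Y_1-X|>1\}$. Then the normal likelihood estimator of $\beta_2=1$ converges to $1+\sqrt3\,\phi(1)/2\approx1.21$, where $\phi$ is the standard normal density.
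\end{example}

Here $u=r$, so the EM envelope is the standard estimator. The robustness stated in Lemma 3 and Proposition 3 of \citet{ma2021} therefore does not hold for general MAR mechanisms, and we do not use it.

\section{The Shrinkage Envelope}\label{sec:env}

\subsection{The shrinkage update}

For $u=0,\dots,r$, let $\hat\theta_u$ be a measurable minimizer of
\[
n(\hat\theta-y)^T\hat V^{-1}(\hat\theta-y)\quad\text{over }y\in M_u,
\]
and let $W_u^2$ be the minimum, with $W_u\ge0$. Then $W_0\ge\dots\ge W_r=0$, and we put $W_{-1}=\infty$. Define
\[
\Delta_u=\sqrt n\,L(\hat\theta-\hat\theta_u),\qquad \hat C_u=C(\hat\theta_u,\hat V).
\]
For a tolerance $\tau\in[0,\infty]$, let
\[
\alpha_\tau(C)=(2\tr C-4\|C\|+\tau)_+ .
\]
The shrinkage envelope estimator is
\begin{equation}\label{eq:est}
\tilde\theta_\tau=\hat\theta-\sum_{u=0}^r w_u\min\Big\{1,\frac{\alpha_\tau(\hat C_u)}{|\Delta_u|^2}\Big\}(\hat\theta-\hat\theta_u),
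\end{equation}
where the minimum is taken to be one if $\Delta_u=0$. The weights $w_u$ are defined next. For $\tau=0$, the constant $\alpha_0$ is the upper end of the minimax range in \citet{bock1975} and \citet{hansen2016}.

\subsection{Selection of the envelope dimension}

Choose sequences with
\[
a_n\to\infty,\qquad a_n^3=o(b_n),\qquad b_n=o(c_n),\qquad c_n=o(\sqrt n).
\]
Here $c_n$ may diverge arbitrarily slowly. With $\chi(x)=\min\{1,(2-x)_+\}$, put
\[
w_u=\chi(W_u/a_n)\{1-\chi(W_{u-1}/b_n)\}.
\]
Thus dimension $u$ receives weight only if it fits the data and dimension $u-1$ clearly does not. Once $b_n\ge2a_n$, at most one weight is nonzero. The gap between $a_n$ and $b_n$ ensures that we shrink only towards a part of $M_u$ that is nearly flat on the relevant scale. The continuity of $\chi$ makes the weights asymptotically nonrandom along every sequence of laws, after passing to a subsequence.

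\subsection{Asymptotics}

Write $V_{env,F}=V_{env}(\theta_F,V_F)$ and $C_F=C(\theta_F,V_F)$, and put
\[
\cF_n=\{F\in\cF:\sqrt n\,s(\theta_F)\ge c_n\}.
\]
Every fixed $F\in\cF$ belongs to $\cF_n$ for all large $n$. We say that $t_n$ is \emph{$\tau$-safe} on $\cF$ if
\begin{equation}\label{eq:safe}
\limsup_{n\to\infty}\ \sup_{F\in\cF}\{\cR_n(t_n,F)-\tr(LV_FL^T)\}\le\tau .
\end{equation}
In particular, a $0$-safe estimator is asymptotically nowhere worse than the standard estimator. With $Z\sim N(0,C)$, define
\[
\Psi_\tau(C)=\E\big[\{1-\alpha_\tau(C)/|Z|^2\}_+^2\,|Z|^2\big],\qquad\Psi_\tau(0)=0.
\]

\begin{proposition}\label{prop:main}
Suppose Condition \ref{con:std} holds and $0\le\tau<\infty$.
\begin{enumerate}
\item[(a)] $L\tilde\theta_\tau$ is $\tau$-safe on $\cF$.
\item[(b)] Uniformly over $F\in\cF_n$,
\[
\cR_n(L\tilde\theta_\tau,F)=\tr(LV_{env,F}L^T)+\Psi_\tau(C_F)+o(1).
\]
\item[(c)] For each fixed $F$, $\sqrt n(\tilde\theta_\infty-\theta_F)\xrightarrow{d}N(0,V_{env,F})$. This part needs only $\sqrt n(\hat\theta-\theta_F)\xrightarrow{d}N(0,V_F)$ and $\hat V\xrightarrow{p}V_F>0$.
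\end{enumerate}
\end{proposition}

Part (c) is the conclusion of Proposition 1 of \citet{ma2021}, with $u$ unknown. Part (a) assumes neither an envelope structure nor any separation. Part (b) allows repeated eigenvalues, as well as signals and eigenvalue gaps that vanish almost as fast as $n^{-1/2}$.

We next find the least possible price of safety. For $Z\sim N(0,C)$, define
\begin{equation}\label{eq:Phi}
\Phi_\tau(C)=\inf_f\Big\{\E|f(Z)|^2:\ \sup_{\zeta\in\spn(C)}\E|f(\zeta+Z)-\zeta|^2\le\tr C+\tau\Big\},
\end{equation}
where $f$ ranges over Borel maps from $\R^q$ to $\R^q$.

\begin{proposition}\label{prop:exact}
Let $0\le\tau<\infty$.
\begin{enumerate}
\item[(a)] Under Condition \ref{con:std}, there is an estimator $t_n^*$ that is $\tau$-safe on $\cF$ and satisfies, uniformly over $F\in\cF_n$,
\[
\cR_n(t_n^*,F)\le\tr(LV_{env,F}L^T)+\Phi_\tau(C_F)+o(1).
\]
\item[(b)] Let $\{F_\theta:\theta\in U\}$, with $U\subset\R^d$ open, be differentiable in quadratic mean, with continuous nonsingular information $V_\theta^{-1}$. Let $t_n$ be any estimator that is $\tau$-safe on this family. Then, for every $u$ and almost every $\theta\in\cS_u\cap U$ with respect to surface measure,
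\[
\lim_{M\to\infty}\limsup_{n\to\infty}\E_\theta\min\{n|t_n-L\theta|^2,M\}
\ge\tr(LV_{env,\theta}L^T)+\Phi_\tau(C_\theta).
\]
\end{enumerate}
\end{proposition}

Part (b) applies to the normal model with any fixed MAR mechanism as in Lemma \ref{lem:std}(a). Its left side is at most $\limsup_n\cR_n(t_n,F_\theta)$, so the two parts match.

\begin{proposition}\label{prop:rate}
Let $C\ne0$ and $0\le\tau<\infty$. Put $\lambda=\|C\|$, $m=(\tr C+\tau)/\lambda$, and
\[
\mathcal I=\sup_{0\le t<1/(2\lambda)}\Big\{t(2\tr C+\tau)+\tfrac12\log\det(I-2tC)\Big\}.
\]
Then $(1-\log2)m/2\le\mathcal I\le m/2$. For a universal constant $c$,
\[
\lambda\exp\{-\mathcal I-c\sqrt{m\log(m+1)}\}\le\Phi_\tau(C)\le\Psi_\tau(C)\le6\lambda e^{-\mathcal I}\le6\lambda(2/e)^{m/2}.
\]
If $\tau=0$ and the nonzero eigenvalues of $C$ are equal, then $e^{-\mathcal I}=(2/e)^{m/2}$.
\end{proposition}

Three consequences follow.

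First, both $\log(\Phi_\tau/\lambda)$ and $\log(\Psi_\tau/\lambda)$ equal $-\mathcal I\{1+o(1)\}$ as $m\to\infty$, uniformly over the spectrum of $C$. So the explicit estimator \eqref{eq:est} has the optimal exponent. For $\tau=0$, it gives up at most the fraction $6(2/e)^{m/2}/m$ of the oracle gain $\tr C$.

Second, $\Phi_\tau(C)>0$ for every finite $\tau$ when $C\ne0$. In the setting of Proposition \ref{prop:exact}(b), suppose an estimator has limit law $N(0,LV_{env}L^T)$ on a subset of a stratum that has positive measure and on which $C\ne0$. Then the left side of \eqref{eq:safe} is infinite. This applies to the EM envelope with any consistent dimension selector.

Third, by the classical admissibility results for a normal mean \citep{james1961,berger1976}, $\Phi_0(C)<\tr C$ if and only if $\mathrm{rank}\,C\ge3$. If $L$ is injective, a $0$-safe gain on $\cS_u$ is therefore possible exactly when $p(r-u)\ge3$.

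A safe estimator can still be far better than the full data MLE.

\begin{example}\label{ex:full}
In the normal model let $\E XX^T=I_p$, $\Omega=\omega I$, $\Omega_0=\omega_0I$, and let $\eta$ have rank $u<r$. Suppose that a record is complete with conditional probability at least $\pi_0>0$, given $D$. Take $L\theta=\mathrm{vec}(\beta)$ and put $k=\pi_0p(r-u)$. As $\omega_0\to\infty$, the ratio of the asymptotic risk of $L\tilde\theta_0$ to that of the full data MLE has upper limit at most $6(2/e)^{k/2}/k$. For $p=5$, $r=20$, $u=3$ and $\pi_0=1/2$, this is below $3\times10^{-4}$.
\end{example}

\section{Discussion}\label{sec:dis}

We have shown that the envelope gain under missing data is compatible with a uniform guarantee, and we have determined exactly how much of the gain must be given up. By Lemma \ref{lem:std}(b), the upper bounds also hold without normality when the data are missing completely at random. For other predictor models or other initial estimators, only Condition \ref{con:std} needs to be checked.

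The results are first-order asymptotics with $p$ and $r$ fixed, and we have not studied finite samples. The loss must be chosen in advance. This is unavoidable, since a single linear contrast admits no $0$-safe gain. At parameters with $s(\theta)<c_n/\sqrt n$ we prove safety but no gain. The estimator $t_n^*$ is not in closed form, unlike the shrinkage step in \eqref{eq:est}. Finally, $\hat\theta$ and $\hat\theta_u$ are global optimizers, and we make no claim about the convergence of algorithms to them.

\appendix
\section{The derivations of examples}

\subsection*{Derivation of Example \ref{ex:bias}}
The normal likelihood factors into terms for $X$, for $Y_1\mid X$, and for $Y_2\mid X,Y_1$. Hence $\hat\beta_2=\hat b_x+\hat b_1\hat\beta_1$, where $(\hat b_x,\hat b_1)$ are the complete case least squares coefficients of $Y_2$ on $(X,Y_1)$, and $\hat\beta_1\to1$. The limit of $\hat\beta_2$ is thus the coefficient of $X$ in the regression of $Y_2$ on $(X,\varepsilon_1)$, weighted by the observation probability $\pi$. By symmetry, the weighted Gram matrix is $I/2$. Since $\int_1^\infty(x^2-1)\phi(x)\,dx=\phi(1)$, we have $\E\{\pi X(Y_2-X)\}=\E|X|\,\phi(1)/2$. The bias is therefore $\E|X|\,\phi(1)=\sqrt3\,\phi(1)/2$. \qed

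\subsection*{Derivation of Example \ref{ex:full}}
The observed information is at most the full data information and at least $\pi_0$ times it. Hence $V_{full}\le V\le V_{full}/\pi_0$ and $V_{env}\le V_{env,full}/\pi_0$. The full data MLE has risk $p\{u\omega+(r-u)\omega_0\}$. Let $\sigma_1,\dots,\sigma_u$ be the eigenvalues of $\eta\eta^T$. By the variance formula of \citet{cook2010}, the full data envelope has risk
\[
pu\omega+(r-u)\sum_{i=1}^u\frac{\sigma_i}{\sigma_i/\omega_0+(\omega_0-\omega)^2/(\omega\omega_0)},
\]
which is bounded as $\omega_0\to\infty$. Thus $\tr C\ge p(r-u)\omega_0-O(1)$ and $\lambda\le\omega_0/\pi_0$, so $m\ge k-o(1)$. Propositions \ref{prop:main}(b) and \ref{prop:rate} give the claim. \qed

\section{Proof of Propositions}

The proofs use Lemmas \ref{lem:geo}--\ref{lem:Phi} of Appendix \ref{app:lem}. Let
\[
\mathcal C=\{C\ge0:\|C\|\le k_0\|L\|^2\}.
\]
For $g:\R^q\times\mathcal C\to\R^q$ and $Z\sim N(0,C)$, define
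\begin{gather*}
t_{n,g}=L\hat\theta+n^{-1/2}\sum_uw_u\,g(\Delta_u,\hat C_u),\\
J_g(\zeta,C)=\E\{2Z^Tg(\zeta+Z,C)+|g(\zeta+Z,C)|^2\}.
\end{gather*}
Thus $\tr C+J_g(\zeta,C)$ is the risk at $\zeta$ of the rule $y\mapsto y+g(y,C)$, and $J_g$ is convex in $g$. We also write $K(\theta,V)=I-V_{env}(\theta,V)V^{-1}$. Then $I-K$ is the projection onto $T_\theta$ that is orthogonal for the norm $|x|_V=(x^TV^{-1}x)^{1/2}$.

\subsection*{Proof of Proposition \ref{prop:main}}
We have $L\tilde\theta_\tau=t_{n,g}$ with
\[
g(y,C)=-\min\{1,\alpha/|y|^2\}\,y,\qquad\alpha=\alpha_\tau(C).
\]
This function is bounded by $\sqrt\alpha$ and is Lipschitz in $(y,\sqrt\alpha)$, so Lemma \ref{lem:transfer} applies.

Let $\zeta\in\spn(C)$. If $C=0$ or $\alpha=0$, then $J_g(\zeta,C)=0$. Otherwise, Stein's identity on $\spn(C)$ gives $J_g=\E\{2\tr(C\nabla g)+|g|^2\}$, evaluated at $y=\zeta+Z$. For $|y|^2<\alpha$, the integrand is $|y|^2-2\tr C\le\tau$. For $|y|^2>\alpha$, it is
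\[
\frac{\alpha}{|y|^2}\Big(\alpha-2\tr C+\frac{4y^TCy}{|y|^2}\Big)\le\frac{\alpha\tau}{|y|^2}\le\tau .
\]
Hence $J_g\le\tau$, which proves (a) and shows that $\Phi_\tau\le\Psi_\tau$. Since $\tr C+J_g(0,C)=\Psi_\tau(C)$, part (b) follows as well.

For (c), let $\theta_F\in\cS_u$. Then $W_u=O_p(1)$ and $W_{u-1}/b_n\xrightarrow{p}\infty$. So $\tilde\theta_\infty=\hat\theta_u$ with probability tending to one. Lemma \ref{lem:proj} gives
\[
\sqrt n(\hat\theta_u-\theta_F)=\{I-K(\theta_F,V_F)\}\xi_n+o_p(1),
\]
and $(I-K)V(I-K)^T=V_{env}$. \qed

\subsection*{Proof of Proposition \ref{prop:exact}(a)}
Fix an integer $j\ge1$. For each $C_0\in\mathcal C$, Lemma \ref{lem:Phi}(c) supplies a bounded Lipschitz function $g(y)$ such that
\begin{equation}\label{eq:local}
\sup_{\zeta\in\R^q}J_g(\zeta,C)<\tau+1/j,\qquad \tr C+J_g(0,C)<\Phi_\tau(C)+1/j
\end{equation}
at $C=C_0$. Writing $Z=C^{1/2}N$ with $N$ standard normal shows that $J_g(\zeta,C)$ is continuous in $C$, uniformly in $\zeta$. Also, $\Phi_\tau$ is lower semicontinuous by Lemma \ref{lem:Phi}(b). So \eqref{eq:local} holds on a neighbourhood of $C_0$.

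Cover the compact set $\mathcal C$ by finitely many such neighbourhoods, with functions $g^{(i)}$. Let $\{\psi_i\}$ be a subordinate continuous partition of unity, and put
\[
g_j(y,C)=\sum_i\psi_i(C)g^{(i)}(y).
\]
This function is bounded and uniformly continuous. By convexity it satisfies \eqref{eq:local} on all of $\mathcal C$.

By Lemma \ref{lem:transfer}, there are integers $n_1<n_2<\cdots$ such that, for all $n\ge n_j$,
\begin{align*}
\cR_n(t_{n,g_j},F)&\le\tr(LV_FL^T)+\tau+2/j&&\text{for }F\in\cF,\\
\cR_n(t_{n,g_j},F)&\le\tr(LV_{env,F}L^T)+\Phi_\tau(C_F)+2/j&&\text{for }F\in\cF_n.
\end{align*}
Take $t_n^*=t_{n,g_j}$ for $n_j\le n<n_{j+1}$. \qed

\subsection*{Proof of Proposition \ref{prop:exact}(b)}
We adapt the almost-everywhere argument of \citet{lecam1953} to a stratum. Let $z\mapsto\theta(z)$ be a smooth chart of $\cS_u\cap U$. Put
\[
\varrho_{n,M}(z)=\E_{\theta(z)}\min\{n|t_n-L\theta(z)|^2,M\},\qquad
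\bar\varrho_{N,M}=\sup_{n\ge N}\varrho_{n,M},
\]
extended by zero outside the chart. These functions are bounded and measurable. Almost every $z_0$ is a Lebesgue point of $\bar\varrho_{N,M}$ for all integers $N$ and $M$. Fix such a point, and write $\theta_0=\theta(z_0)$, $V=V_{\theta_0}$ and $C=C_{\theta_0}$. Let $\varrho^*$ denote the left side of the asserted inequality at $\theta_0$.

\emph{Step 1: the limit experiment.} By \eqref{eq:safe}, $H_n=\sqrt n(t_n-L\theta_0)$ is tight under $\theta_0$. Pass to a subsequence along which $H_n$ and the normalized score converge jointly. Local asymptotic normality and Le Cam's third lemma \citep[Theorems 7.2 and 6.6]{vdv1998} give a randomized estimator $H$, based on $\Xi\sim N(h,V)$, with the following property: $H_n\xrightarrow{d}H$ under $\theta_0+h_n/\sqrt n$ whenever $h_n\to h$. By \eqref{eq:safe} and the portmanteau theorem,
\begin{equation}\label{eq:lim1}
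\E_h|H-Lh|^2\le\tr(LVL^T)+\tau\qquad\text{for all }h\in\R^d .
\end{equation}

Let $G$ be the derivative of the chart at $z_0$, and let $\nu$ be any nondegenerate centred normal law for $z$. Bounded convergence and the Lebesgue point property give
\[
\int\E_{Gz}\min\{|H-LGz|^2,M\}\,\nu(dz)
=\lim_n\int\varrho_{n,M}(z_0+z/\sqrt n)\,\nu(dz)\le\bar\varrho_{N,M}(z_0).
\]
Letting $N\to\infty$ and then $M\to\infty$ yields
\begin{equation}\label{eq:lim2}
\int\E_{Gz}|H-LGz|^2\,\nu(dz)\le\varrho^*.
\end{equation}
By Jensen's inequality, \eqref{eq:lim1} and \eqref{eq:lim2} remain true when $H$ is replaced by $\E(H\mid\Xi)$. We make this replacement.

\emph{Step 2: removing the tangent directions.} Choose a square matrix $(G_1,G_2)$ with $G_1G_1^T+G_2G_2^T=V$ and $\spn(G_1)=T_{\theta_0}$. Write $h=G_1h_1+G_2h_2$ and $\Xi=G_1\Xi_1+G_2\Xi_2$, so that the $\Xi_i\sim N(h_i,I)$ are independent. With $A=LG_1$ and $B=LG_2$, we have $AA^T=LV_{env}L^T$ and $BB^T=C$.

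Give $h_1$ the prior $N(0,\sigma^2I)$ and put $\gamma=\sigma^2/(1+\sigma^2)$. The posterior of $h_1$ is $N(\gamma\Xi_1,\gamma I)$. Let $f_\sigma(\Xi_2)$ be the average of $H-\gamma A\Xi_1$ over the marginal law of $\Xi_1$. For each $h_2$, the risk averaged over $h_1$ equals
\[
\gamma\tr(AA^T)+\E|H-\gamma A\Xi_1-Bh_2|^2\ \ge\ \gamma\tr(AA^T)+\E|f_\sigma(\Xi_2)-Bh_2|^2 .
\]
By \eqref{eq:lim1}, the maximum risk of $f_\sigma$ is at most $\tr C+\tau_\sigma$, where $\tau_\sigma=\tau+(1-\gamma)\tr(AA^T)$. Now take $h_2=0$ and use \eqref{eq:lim2} and Lemma \ref{lem:Phi}(a). This gives
\[
\varrho^*\ge\gamma\tr(AA^T)+\Phi_{\tau_\sigma}(C).
\]
Let $\sigma\to\infty$ and apply Lemma \ref{lem:Phi}(b). Countably many charts cover the stratum, which completes the proof. \qed

\subsection*{Proof of Proposition \ref{prop:rate}}
By scaling, take $\lambda=1$. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$. Put $\kappa=\tr C$ and $x=2\kappa+\tau=m+\kappa$. The supremum defining $\mathcal I$ is attained at the unique $t\in(0,1/2)$ with
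\[
\sum_j\frac{\lambda_j}{1-2t\lambda_j}=x .
\]
The left side is at most $\kappa/(1-2t)$, so $t\ge1/4$. Equality holds when $\tau=0$ and the nonzero eigenvalues are equal, which gives the last assertion.

By concavity, $\log(1-\lambda_j/2)\ge-\lambda_j\log2$. Evaluating the objective at $1/4$ therefore gives
\[
\mathcal I\ge\kappa(1-\log2)/2+\tau/4\ge(1-\log2)m/2 .
\]
The inequality $\log\det(I-2tC)\le-2t\kappa$ gives $\mathcal I\le m/2$.

\emph{Upper bound.} We showed above that $\Phi_\tau\le\Psi_\tau$. Since $\alpha=\alpha_\tau(C)\ge x-4$ and $y_+\le e^{ty}/(et)$,
\[
\Psi_\tau(C)\le\E(|Z|^2-\alpha)_+\le\frac{e^{-t\alpha}}{et}\det(I-2tC)^{-1/2}
\le\frac{e^{4t-1}}{t}\,e^{-\mathcal I}\le2e\cdot e^{-\mathcal I}.
\]

\emph{Lower bound.} The argument is a change of measure, in the spirit of \citet{brown1996}, applied to an exponentially tilted prior. Put $\ell=\sqrt{m\log(m+1)}$. Since $m\ge1$, we have $\ell\ge\log(m+1)\ge\log2$. Below, $c_1,c_2,c_3$ are universal constants.

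We use Lemma 1 of \citet{laurent2000}. For $v_j\ge0$ and independent standard normal $N_j$, it states that $\sum_jv_j(N_j^2-1)$ is below $-2|v|\sqrt z$ with probability at most $e^{-z}$, and above $2|v|\sqrt z+2z\max_jv_j$ with probability at most $e^{-z}$.

Draw $\zeta$ independently of $Z$, from the centred normal law with covariance $C(I-2tC)^{-1}-C$. The eigenvalues $v_j$ of this matrix sum to $m$, and the largest is $v_1=2t/(1-2t)\in[1,m]$. With respect to the law of $Z$, the law of $\zeta+Z$ has density
\begin{equation}\label{eq:tilt}
\det(I-2tC)^{1/2}e^{t|y|^2}=\exp\{\mathcal I+t(|y|^2-x)\}.
\end{equation}

We first show that
\begin{equation}\label{eq:shell}
\Pr(m+1\le|\zeta|^2\le m+2)\ge e^{-c_1\ell}.
\end{equation}
Write $|\zeta|^2=v_1N_1^2+U'$, where $U'$ is independent of $N_1$ and $\E U'=m-v_1\le m-1$. Markov's inequality gives $\Pr(U'\le m+1)\ge2/(m+1)$. Since $|v|^2\le v_1m$, the lower tail bound gives
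\[
\Pr(U'<m-v_1-2\sqrt{v_1}\,\ell)\le1/(m+1).
\]
So, with probability at least $1/(m+1)$,
\[
0\le m+1-U'\le1+v_1+2\sqrt{v_1}\,\ell .
\]
Given such a value of $U'$, the event in \eqref{eq:shell} requires $N_1^2$ to lie in an interval of length $1/v_1\ge1/m$ contained in $[0,3+2\ell]$. The $\chi_1^2$ density is at least $e^{-c_2\ell}$ on that range. This proves \eqref{eq:shell}.

Now fix $\zeta$ with $m+1\le|\zeta|^2\le m+2$. Then $\mathrm{Var}(\zeta^TZ)\le m+2$. Apply the normal tail bound to $\zeta^TZ$ and the upper tail bound to $|Z|^2$, both with $z=\log\{4(m+1)\}$. For a suitable $c_3$, the set $\mathcal A=\{y:|y|^2\le x+c_3\ell\}$ then satisfies
\[
\Pr(\zeta+Z\notin\mathcal A)\le\frac1{2(m+1)} .
\]
Let $f$ be feasible in \eqref{eq:Phi}, so that $\E|f(\zeta+Z)-\zeta|^2\le m$. The triangle inequality in $L^2$ gives
\[
\big\{\E|f(\zeta+Z)|^21_{\mathcal A}(\zeta+Z)\big\}^{1/2}\ge\sqrt{m+1/2}-\sqrt m\ge\frac1{4\sqrt{m+1}} .
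\]
Average the square over $\zeta$ and use \eqref{eq:tilt} and \eqref{eq:shell}. We obtain
\[
\frac{e^{-c_1\ell}}{16(m+1)}\le e^{\mathcal I+c_3\ell/2}\,\E|f(Z)|^2,
\]
which is the required bound. \qed

\section{Lemmas}\label{app:lem}

\subsection*{Proof of Lemma \ref{lem:std}}
Let $B=(1\{R=S\}(1,D_S,D_SD_S^T))_S$, regarded as a vector. The log-likelihood is $n\langle\gamma(\theta),\bar B\rangle$ for a smooth function $\gamma$, where $\bar B$ is the sample mean.

The MAR mechanisms $(\pi_S)$ form a weak-$*$ compact subset of $\prod_SL^\infty(\R^S)$. Indeed, the constraints $0\le\pi_S\le1$ and $\sum_S\pi_S=1$ are preserved under weak-$*$ limits. In the normal model, $\nu=\E B$ is jointly continuous in $(\theta,\pi)$, because a polynomial times the normal density is $L^1$-continuous in $\theta$. Hence the pairs $(\theta,\nu)$ arising in case (a) form a compact set $\mathcal K$. In case (b), $\nu$ depends on the law of $D$ only through its first two moments, so $(\theta,\nu)\in\mathcal K$ again.

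Fix $(\theta,\nu)\in\mathcal K$, generated by a normal law and a mechanism $\pi$. The difference $\langle\gamma(\theta)-\gamma(\theta'),\nu\rangle$ is the Kullback--Leibler divergence between the observed data laws at $(\theta,\pi)$ and $(\theta',\pi)$. Suppose it vanishes. For each pattern $S$ of positive probability, the two normal log-densities of $D_S$ then agree on a set of positive Lebesgue measure. They are polynomials, so they agree everywhere. Every pair of variables lies in such a pattern, so the mean and covariance of $D$ agree, and $\theta'=\theta$.

The negative Hessian of $\langle\gamma(\cdot),\nu\rangle$ at $\theta$ is the Fisher information. If it vanishes in some direction, the same argument applied to the polynomial scores shows that the mean and covariance of $D$ have zero derivative in that direction. Since $\theta$ is a smooth function of these moments, the direction is zero.

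Thus $\theta$ is the unique maximizer, and it is interior and nondegenerate. By the implicit function theorem and compactness, there is an $\epsilon>0$ such that, within distance $\epsilon$ of the values $\nu$ occurring in $\mathcal K$, the maximizer is a smooth function $\psi$ with bounded first and second derivatives. In particular, $\hat\theta=\psi(\bar B)$ when $|\bar B-\nu|\le\epsilon$. Since $\Theta$ is bounded, $|\hat\theta-\theta|\le c|\bar B-\nu|$ always.

The moments of $B$ of order $2+\delta/2$ are bounded over $\cF$. Lyapunov's theorem and the delta method give the normal limit along every sequence, with $V_F=\nabla\psi\,\mathrm{Var}(B)\nabla\psi^T$. Rosenthal's inequality gives uniform integrability. The sandwich estimator is the plug-in version of $V_F$. By the von Bahr--Esseen inequality, its error is $O_p(n^{-\epsilon'})$ for some $\epsilon'>0$, uniformly over $\cF$. In case (a), the information identity shows that $V_F^{-1}$ is the Fisher information, which is continuous and positive definite on $\mathcal K$. \qed

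\subsection*{Geometry of the envelope models}
The next lemma bounds the curvature of $M_u$ by a multiple of $1/s(\theta)$, in the sense of \citet{federer1959}. It uses the graph description of invariant subspaces \citep{stewart1973}. The separation $s(\theta)$ is a symmetric analogue of the distance to uncontrollability \citep{eising1984}. From now on, $c$ denotes constants that depend only on the dimensions and on $k_0$.

\begin{lemma}\label{lem:geo}
Let $\theta\in\cS_u$ and $s=s(\theta)$.
\begin{enumerate}
\item[(a)] If $\theta+t\in M_u$ and $|t|\le s/2$, then $\dist(t,T_\theta)\le c|t|^2/s$.
\item[(b)] If $t\in T_\theta$ and $|t|\le s$, then $\dist(\theta+t,M_u)\le c|t|^2/s$.
\item[(c)] $\cS_u$ is a smooth manifold of codimension $p(r-u)$ with tangent space $T_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u=0$ or $u=r$, we have $M_u=T_\theta$ and there is nothing to prove. Otherwise, let $P=\Gamma\Gamma^T$. For any projection $P'$ and $Q'=I-P'$,
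\[
\dist^2\{\theta,M(P')\}=|Q'\beta|^2+2|P'\Sigma Q'|^2 .
\]
We claim that, for all $v\in\R^r$ and $\mu\in\R$,
\begin{equation}\label{eq:key}
|\beta^Tv|^2+2|(\Sigma-\mu I)v|^2\ge s^2|Pv|^2 .
\end{equation}
Replacing $v$ by $Pv$ does not increase the left side, so we may take $v$ to be a unit vector in $\spn(\Gamma)$. The projection $P^-=P-vv^T$ has rank $u-1$. Hence
\[
s^2\le\dist^2\{\theta,M(P^-)\}=|\beta^Tv|^2+2|P^-(\Sigma-\mu I)v|^2,
\]
which proves \eqref{eq:key}.

Let $(v_j,\mu_j)$ be orthonormal eigenpairs of $Q'\Sigma Q'$ on $\spn(Q')$. Then $(\Sigma-\mu_jI)v_j=P'\Sigma v_j$. Summing \eqref{eq:key} over $j$ gives
\begin{equation}\label{eq:angle}
\dist\{\theta,M(P')\}\ge s|PQ'| .
\end{equation}
Next let $(e_j,\mu_j)$ be orthonormal eigenpairs of $\Omega_0$, and sum \eqref{eq:key} with $v=\Gamma A^Te_j$. This gives
\begin{equation}\label{eq:inj}
|A\eta|^2+2|A\Omega-\Omega_0A|^2\ge s^2|A|^2 .
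\end{equation}

In the basis $(\Gamma,\Gamma_0)$, write $t_\beta$ in row blocks $t_1,t_2$ and $t_\Sigma$ in blocks $t_{ij}$. Let $P_A$ be the projection onto $\spn(\Gamma+\Gamma_0A)$. The rows of $(-A,I)$ span the orthogonal complement of this space. Hence $\theta+t\in M(P_A)$ if and only if
\begin{equation}\label{eq:graph}
\begin{aligned}
t_2&=A\eta+At_1,\\
t_{21}&=(A\Omega-\Omega_0A)+(At_{11}-t_{22}A+At_{21}^TA).
\end{aligned}
\end{equation}
All singular values of $(-A,I)$ and of $(I,A^T)$ are at least one. So, for any $t$, the distance from $\theta+t$ to $M(P_A)$ is at most $\sqrt2$ times the norm of the residual in \eqref{eq:graph}.

For (a), let $\theta+t\in M(P')$ with $P'$ of rank $u$. By \eqref{eq:angle}, $|PQ'|\le|t|/s\le1/2$. The singular values of $PQ'$ give the sines of the principal angles between the two subspaces. Hence $P'=P_A$ with $|A|\le2|t|/s\le1$. The terms on the right of \eqref{eq:graph} that involve $t$ have norm at most $c|A||t|$. The remaining terms are those that define $T_\theta$. This proves (a).

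For (b), take the matrix $A$ in the definition of $T_\theta$. By \eqref{eq:inj}, $|A|\le|t|/s\le1$. The residual in \eqref{eq:graph} then has norm at most $c|A||t|$, which proves (b).

For (c), note that for small $A$ the equations \eqref{eq:graph} determine $(t_2,t_{21})$ uniquely and smoothly from $(A,t_1,t_{11},t_{22},t_\rho)$. By \eqref{eq:inj}, the resulting map has an injective derivative at zero, with range $T_\theta$. By the proof of (a), it covers all points $\theta+t\in M_u$ near $\theta$, with parameters of size $O(|t|)$. So it is a chart. Its codimension is $(p+u)(r-u)-u(r-u)=p(r-u)$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $\theta\in\cS_u$ and $s=s(\theta)$, and let $V$ have eigenvalues in $[1/k_0,k_0]$. Let $x^*$ be a $|\cdot|_V$-nearest point of $M_u$ to $x$, and put $\epsilon=|x-\theta|$. If $\epsilon/s$ is below a constant depending only on the dimensions and $k_0$, then $x^*\in\cS_u$ and
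\begin{gather*}
|x-x^*-K(\theta,V)(x-\theta)|\le c\,\epsilon^{3/2}s^{-1/2},\\
\|V_{env}(x^*,V)-V_{env}(\theta,V)\|\le c\,\epsilon/s .
\end{gather*}
\end{lemma}

\begin{proof}
The case $\epsilon=0$ is trivial. Put $z=x-\theta$, $t^*=x^*-\theta$ and $t^0=\{I-K(\theta,V)\}z$. Both $|t^*|$ and $|t^0|$ are at most $c\epsilon$. Hence $x^*\in\cS_u$ and $s(x^*)\ge s/2$.

By Lemma \ref{lem:geo}, there is $t^1\in T_\theta$ within $c\epsilon^2/s$ of $t^*$, and there is a point of $M_u$ within $c\epsilon^2/s$ of $\theta+t^0$. The minimality of $x^*$ gives $|z-t^1|_V\le|z-t^0|_V+c\epsilon^2/s$. By Pythagoras' theorem,
\[
|t^1-t^0|_V^2=|z-t^1|_V^2-|z-t^0|_V^2\le c\epsilon^3/s .
\]
This proves the first bound.

Now take $t\in T_{x^*}$ with $|t|=\epsilon$. By Lemma \ref{lem:geo}(b) at $x^*$, some $y\in M_u$ lies within $c\epsilon^2/s$ of $x^*+t$. By Lemma \ref{lem:geo}(a) at $\theta$, both $y-\theta$ and $x^*-\theta$ lie within $c\epsilon^2/s$ of $T_\theta$. Hence so does $t$. The two tangent spaces have equal dimension, so their orthogonal projections differ by at most $c\epsilon/s$. Finally, $V_{env}$ is a smooth function of the subspace and of $V$ on a compact set, and so it is Lipschitz.
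\end{proof}

\subsection*{Reduction to a normal mean}

\begin{lemma}\label{lem:transfer}
Suppose Condition \ref{con:std} holds, and let $g$ be bounded and uniformly continuous on $\R^q\times\mathcal C$.
\begin{enumerate}
\item[(a)] If $J_g(\zeta,C)\le\tau$ for some $\tau\ge0$, all $C\in\mathcal C$ and all $\zeta\in\spn(C)$, then $t_{n,g}$ is $\tau$-safe on $\cF$.
\item[(b)] Uniformly over $F\in\cF_n$,
\[
\cR_n(t_{n,g},F)=\tr(LV_{env,F}L^T)+\tr C_F+J_g(0,C_F)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider an arbitrary sequence $F_n$, and we may pass to subsequences. Write $\theta_n=\theta_{F_n}$ and $V_n=V_{F_n}$, and assume $V_n\to V$. Let $d_{u,n}$ be $\sqrt n$ times the $|\cdot|_{V_n}$-distance from $\theta_n$ to $M_u$. Then
\[
W_u=d_{u,n}\{1+o_p(1)\}+O_p(1).
\]
Assume that all the ratios $d_{u,n}/a_n$ and $d_{u,n}/b_n$ converge in $[0,\infty]$. Then each $w_u$ converges in probability to a constant, and at most one of these constants is nonzero. If all are zero, the boundedness of $g$ shows that the risk is $\tr(LV_nL^T)+o(1)$.

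Otherwise, let $w_u\xrightarrow{p}w\in(0,1]$. Then $d_{u,n}=O(a_n)$, and $d_{u-1,n}\ge b_n$ eventually. Let $\theta_n^*$ be a nearest point of $M_u$ to $\theta_n$, and put $h_n=\sqrt n(\theta_n-\theta_n^*)=O(a_n)$. For large $n$, we have $\theta_n^*\in\cS_u$ and $\sqrt n\,s(\theta_n^*)\ge b_n/c$.

Apply Lemma \ref{lem:proj} at $\theta_n^*$ with $x=\hat\theta$ and the matrix $\hat V$. Here $\sqrt n\,\epsilon=O_p(a_n)$, so
\[
\sqrt n(\hat\theta-\hat\theta_u)=K(\theta_n^*,\hat V)(h_n+\xi_n)+O_p\{(a_n^3/b_n)^{1/2}\}.
\]
Put $K_n=K(\theta_n^*,V_n)$, $C_n=C(\theta_n^*,V_n)$ and $\zeta_n=LK_nh_n$. Since $\|K(\theta_n^*,\hat V)-K_n\|\le c\|\hat V-V_n\|=o_p(1/a_n)$, we obtain
\[
\Delta_u=\zeta_n+LK_n\xi_n+o_p(1),\qquad\hat C_u=C_n+o_p(1).
\]
Moreover, $C_n=LK_nV_nK_n^TL^T$, so $\zeta_n\in\spn(C_n)$. Boundedness and uniform continuity of $g$, together with the uniform integrability of $|\xi_n|^2$, give
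\[
\cR_n(t_{n,g},F_n)=\E|L\xi_n+w\,g(\zeta_n+LK_n\xi_n,C_n)|^2+o(1).
\]

By Skorokhod's representation and uniform integrability, $\xi_n$ can be coupled with an $N(0,V_n)$ vector so that their difference tends to zero in $L^2$. We may therefore take $\xi_n\sim N(0,V_n)$ in the last display, even if $\zeta_n$ is unbounded. Then $LK_n\xi_n\sim N(0,C_n)$ is independent of $L(I-K_n)\xi_n$. Hence
\begin{equation}\label{eq:red}
\cR_n(t_{n,g},F_n)=\tr(LV_nL^T)+J_{wg}(\zeta_n,C_n)+o(1).
\end{equation}
Convexity gives $J_{wg}\le wJ_g\le\tau$, which proves (a).

For (b), let $F_n\in\cF_n$, and assume that $\theta_n\in\cS_u$ for a fixed $u$. Then $d_{u,n}=0$ and $d_{u-1,n}/b_n\to\infty$. So \eqref{eq:red} holds with $w=1$, $\theta_n^*=\theta_n$ and $\zeta_n=0$.
\end{proof}

\begin{lemma}\label{lem:Phi}
Let $0\le\tau<\infty$, and let $N$ be a standard normal vector.
\begin{enumerate}
\item[(a)] If $BB^T=C$, then $\Phi_\tau(C)$ is the infimum of $\E|f(N)|^2$ over all $f$ with $\sup_h\E|f(h+N)-Bh|^2\le\tr C+\tau$.
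\item[(b)] The infimum is attained, and $\Phi_\tau(C)$ is lower semicontinuous in $(C,\tau)$.
\item[(c)] For every $C$ and $\epsilon>0$, there is a bounded Lipschitz $g:\R^q\to\R^q$ with
\[
\sup_{\zeta\in\R^q}J_g(\zeta,C)<\tau+\epsilon,\qquad\tr C+J_g(0,C)<\Phi_\tau(C)+\epsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A rule $f$ in \eqref{eq:Phi} gives the rule $x\mapsto f(Bx)$, with the same risks. Conversely, a rule $f$ as in (a) gives the rule
\[
y\mapsto\E f\{B^\dagger y+(I-B^\dagger B)N\}.
\]
By Jensen's inequality, its risk at $\zeta\in\spn(C)$ is at most that of $f$ at $B^\dagger\zeta$.

(b) Let $(C_j,\tau_j)\to(C,\tau)$. Use (a) with $B=C_j^{1/2}$, and choose feasible rules $f_j$ within $1/j$ of the infimum. They are bounded in $L^2\{N(0,I)\}$. So, along a subsequence attaining the lower limit, they converge weakly to some $f$. On any ball, the density of $N(h,I)$ relative to $N(0,I)$ is bounded. Weak lower semicontinuity of the norm on balls, followed by monotone convergence, gives
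\[
\E|f(h+N)-C^{1/2}h|^2\le\liminf_j\E|f_j(h+N)-C_j^{1/2}h|^2
\]
for every $h$. Thus $f$ is feasible, and $h=0$ gives lower semicontinuity. A constant sequence gives attainment.

(c) If $C=0$, take $g=0$. Otherwise, let $f$ attain \eqref{eq:Phi}. By projecting, we may assume that $f$ takes values in $E=\spn(C)$. Put $g_0(y)=f(y)-y$ on $E$. Then $J_{g_0}\le\tau$ on $E$, and $\E|g_0(\zeta+Z)|^2$ is bounded in $\zeta\in E$. Since $Z$ is nondegenerate on $E$, the $L^2$ norms of $g_0$ on unit balls of $E$ are uniformly bounded. Therefore
\[
\sup_{\zeta\in E}\E\{(1+|Z|^2)|g_0(\zeta+Z)|^2\}<\infty .
\]
For $M>0$, put $g_M(y)=\chi(|y|/M)g_0(y)$. We have
\[
|g_M(\zeta+Z)-\chi(|\zeta|/M)g_0(\zeta+Z)|\le|Z|\,|g_0(\zeta+Z)|/M .
\]
Hence, uniformly in $\zeta\in E$,
\[
J_{g_M}(\zeta,C)\le\chi(|\zeta|/M)J_{g_0}(\zeta,C)+O(1/M).
\]
Since $\chi(0)=1$, both inequalities in (c) hold on $E$ for $g_M$ when $M$ is large.

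Now $g_M\in L^2(E)$ and the density of $Z$ is bounded. So a smooth compactly supported approximation of $g_M$ in $L^2(E)$ changes $J$ by an arbitrarily small amount, uniformly in $\zeta$. Compose this approximation with the orthogonal projection onto $E$. The result is bounded and Lipschitz on $\R^q$, and its value of $J$ at $\zeta$ equals its value at the projection of $\zeta$.
\end{proof}

\end{document}
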